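\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\MB}{M_{\mathrm{Best}}}
\newcommand{\MM}{M_{\mathrm{Max}}}

\begin{document}

\title{A Short Proof of the Universal Approximation\\ of Edge Density in Large Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Boull\'e's consistency theorem for the MODL coclustering of directed multigraphs.
The theorem says that the selected model converges to the true edge distribution, and that its cost per edge converges to the entropy of that distribution.
The original proof expands the criterion by Stirling's formula, applies the data processing inequality twice and then separates fine models from coarse ones.
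We need none of these steps.
Once each prior term of the criterion is paired with the matching likelihood term, both conclusions follow from one chain of inequalities that holds for every sample.
The main ingredient is the classical fact that the likeliest of $K$ outcomes has probability between $1/K$ and $1$.
The same chain gives a convergence rate that does not depend on the edge distribution.
\end{abstract}

\section{Introduction}
\label{secIntro}

Records of phone calls, purchases or page visits form directed multigraphs, with one edge per event.
Coclustering compresses such a graph by grouping its sources, grouping its targets and counting the edges between the groups.
In the MODL approach of Boull\'e \cite{Boulle15}, the groups and their number are chosen by minimizing a code length $c(M)$ over all coclustering models $M$.
The main theorem of \cite{Boulle15}, its Theorem~3, justifies this choice.
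When more and more edges are drawn independently from an arbitrary distribution $p$ on fixed sets of vertices,
\begin{enumerate}
\item the edge density estimated by the best model converges to $p$,
\item the code length per edge of the best model converges to the entropy of $p$.
\end{enumerate}

\smallskip
In this paper, we derive both statements from two bounds.
First, no model costs less than the negative log-likelihood of its own density estimate.
Second, the model with one vertex per cluster costs little more than the empirical entropy of the sample.
The best model is squeezed between the two bounds.
This fixes its cost, and leaves its density estimate no room to differ much from the empirical distribution.

Compared with \cite{Boulle15}, the saving comes from the treatment of the prior.
There, the binomial coefficients of the prior are discarded as error terms, and the likelihood is expanded asymptotically.
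Here they are kept, because each of them is large enough to cover the gap between a multinomial coefficient and its entropy approximation.
The first bound then holds with no error term, for all models at once.
The proof uses the definitions of \cite{Boulle15} and none of its results, and its only probabilistic limit theorem is the strong law of large numbers.

Section~\ref{secRelated} reviews earlier work and the origin of our tools.
Section~\ref{secMODL} defines the criterion.
Section~\ref{secConsistency} states the theorem and two corollaries, and Section~\ref{secConclusion} concludes.
The Appendix contains the complete proofs.

\section{Related Work}
\label{secRelated}

Each tool used below is known.
Our contribution is to combine them into a shorter proof.

\subsection{Data grid models}
The criterion comes from the data grid models of \cite{Boulle11}, which have also been applied to time-varying graphs \cite{GuigouresEtAl16} and to tables of mixed type \cite{BoucharebEtAl22}.
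The only earlier proof of the theorem that we know is that of \cite{Boulle15}, which has three stages.
Stirling's formula is applied to all the factorials, and the resulting terms are regrouped into two entropies and a mutual information.
Two applications of the data processing inequality show that the finest model maximizes this mutual information.
A case distinction and an $\epsilon$-argument then exclude the models that lose information.
The passage from there to the convergence of the estimated probabilities is left implicit.
We retain from that proof the idea of using the finest model as a reference.
We dispense with its three stages, and we prove the convergence of the probabilities explicitly.

\subsection{Coclustering}
Dhillon, Mallela and Modha \cite{DhillonEtAl03} attach to a coclustering the product distribution recalled in Equation~(\ref{eqEstimate}).
They show that the loss of mutual information equals the Kullback--Leibler divergence from the data to this distribution.
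We follow them in judging a coclustering by this divergence.
We do not need their identity, since we bound the divergence directly by the criterion.

\subsection{Stochastic blockmodeling}
The same product form underlies degree-corrected blockmodels \cite{KarrerEtAl11}.
Peixoto \cite{Peixoto17} explains that, for suitable priors, code lengths obtained by counting coincide with negative logarithms of integrated likelihoods.
An integrated likelihood never exceeds the maximum likelihood, which is another way to read our first bound.
Cerqueira {\it et al.} \cite[Proposition~3.1]{CerqueiraEtAl23} compare these two likelihoods in both directions to prove that a penalized estimator recovers the number of communities.
Their strategy is close to ours, but their criterion is different, and their limit is taken in the number of vertices.

\subsection{Minimum description length based methods}
The building block of the criterion is the enumerative code for a vector of counts, studied in \cite{BoulleEtAl16}.
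Our Lemma~\ref{lemCode} is the standard estimate for the size of a type class \cite{CsiszarEtAl11}, \cite[Theorem~11.1.3]{CoverEtAl06}, and we reproduce its standard proof.
Bounding the Hellinger error of a minimum description length estimator by the redundancy of a reference model goes back to Barron and Cover \cite{BarronEtAl91}.
We use this idea without their general theorems, because the finest model fits the sample exactly and the comparison is deterministic.

\section{MODL Approach for Graphs}
\label{secMODL}

\subsection{Graphs and Coclustering Models}

Let $S$ and $T$ be finite sets of $n_S$ source and $n_T$ target vertices.
A graph sample consists of $m \geq 1$ edges in $S \times T$, with repetitions allowed.
Table~\ref{tabNotation} lists the notation.
Logarithms are natural, $0^0=1$, and a term $a \log x$ with $a=0$ is read as $0$.

\smallskip
\begin{definition}
A \emph{coclustering model} $M$ of the sample consists of a partition of $S$ into $k_S \leq n_S$ clusters $\kappa$, a partition of $T$ into $k_T \leq n_T$ clusters $\lambda$, and the counts $m^{ST}_{\kappa\lambda}$, $m_{i.}$, $m_{.j}$ observed in the sample.
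Clusters may be empty.
\end{definition}
\smallskip

These are the models called consistent with the sample in \cite{Boulle15}.
Models with other counts have posterior probability zero and are never selected.
The maximal model $\MM$ has one vertex per cluster, and the null model $M_\emptyset$ has $k_S=k_T=1$.

\begin{table}[!htb]
\caption{Notation}
\label{tabNotation}
\centering
\begin{tabular}{|l|l|}
\hline
$m_{ij}$ & number of edges from vertex $i$ to vertex $j$ \\
$f_{ij}=m_{ij}/m$ & empirical edge distribution \\
$m_{i.},\ m_{.j}$ & out-degree of $i$, in-degree of $j$ \\
$N=n_S n_T$ & number of pairs $(i,j)$ \\
\hline
$m^{ST}_{\kappa\lambda}$ & number of edges from cluster $\kappa$ to cluster $\lambda$ \\
$m^S_{\kappa.},\ m^T_{.\lambda}$ & number of edges leaving $\kappa$, entering $\lambda$ \\
\hline
\end{tabular}
\end{table}

\subsection{MODL Criterion for Graphs}

For a vector $a=(a_1,\ldots,a_k)$ of nonnegative integers with sum $n$, let
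\begin{equation}
\ell(a) = \log \binom{n+k-1}{k-1} + \log \frac{n!}{a_1! \cdots a_k!}.
\end{equation}
This is the cost of naming $a$ among the vectors with sum $n$, and then naming a sequence with counts $a$.
It vanishes when $k=1$.
The empty vector, which arises from an empty cluster, also has cost $0$.

\smallskip
\begin{definition}
The \emph{MODL criterion} of a model $M$ is
\begin{subequations} \label{eqCriterion}
\begin{align}
c(M) = {} & \log \big( n_S\, n_T\, B(n_S,k_S)\, B(n_T,k_T) \big) \label{eqC1} \\
& + \ell\big( (m^{ST}_{\kappa\lambda})_{\kappa,\lambda} \big) \label{eqC2} \\
& + \sum_\kappa \ell\big( (m_{i.})_{i \in \kappa} \big) \label{eqC3} \\
& + \sum_\lambda \ell\big( (m_{.j})_{j \in \lambda} \big), \label{eqC4}
\end{align}
\end{subequations}
where $B(n,k) \geq 1$ counts the partitions of $n$ elements into at most $k$ nonempty subsets.
We write $\MB$ for any minimizer of $c$.
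\end{definition}
\smallskip

This is exactly Equation~(1) of \cite{Boulle15}, with its eight lines taken in pairs.
Our four lines are, in order, its lines (1a)+(1b), (1c)+(1f), (1d)+(1g) and (1e)+(1h).

\section{Consistency of the Approach for Edge Density Estimation}
\label{secConsistency}

\subsection{Edge Density Estimation}

Let $p$ be any probability distribution on $S \times T$, possibly with zero entries, and let $(V_S,V_T)$ be a random edge with distribution $p$.
The sample consists of the first $m$ terms of a sequence of independent copies of this edge.
The entropy of the edge is $H(V_S,V_T)=H(p)=-\sum_{i,j} p_{ij} \log p_{ij}$.

As in \cite[Equation~(3)]{Boulle15}, a model $M$ estimates $p_{ij}$, for $i \in \kappa$ and $j \in \lambda$, by
\begin{equation}
\label{eqEstimate}
q^M_{ij} = \frac{m^{ST}_{\kappa\lambda}}{m} \cdot \frac{m_{i.}}{m^S_{\kappa.}} \cdot \frac{m_{.j}}{m^T_{.\lambda}},
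\end{equation}
with $q^M_{ij}=0$ if $m^{ST}_{\kappa\lambda}=0$.
These numbers add up to $m^{ST}_{\kappa\lambda}/m$ on $\kappa \times \lambda$, so $q^M$ is a probability distribution.
It is positive wherever $f$ is.
We write $q$ for the estimate given by $\MB$, and we measure errors by the Hellinger distance
\begin{equation*}
d(f,q) = \Big( \sum_{i,j} \big( \sqrt{f_{ij}} - \sqrt{q_{ij}} \big)^2 \Big)^{1/2}.
\end{equation*}

\subsection{Asymptotic Convergence of the MODL Approach}

We first compare the cost of a count vector with its empirical entropy.

\smallskip
\begin{lemma}
\label{lemCode}
If $k \geq 1$ and $a_1,\ldots,a_k$ are nonnegative integers with sum $n$, then
\begin{equation*}
0 \leq \ell(a) + \sum_{r=1}^k a_r \log \frac{a_r}{n} \leq \log \binom{n+k-1}{k-1}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}
\smallskip

The main theorem follows by applying the left inequality to the best model and the right inequality to the maximal model.
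The gap between the two is the deterministic quantity
\begin{equation}
\label{eqR}
\begin{split}
R_m = {} & \log \big( n_S\, n_T\, B(n_S,n_S)\, B(n_T,n_T) \big) \\
& + \log \binom{m+N-1}{N-1}.
\end{split}
\end{equation}

\begin{theorem}
\label{thmMain}
Every graph sample satisfies
\begin{equation}
\label{eqChain}
H(f) + d(f,q)^2 \leq \frac{c(\MB)}{m} \leq H(f) + \frac{R_m}{m}.
\end{equation}
Consequently, for every edge distribution $p$, almost surely
\begin{equation}
\label{eqLimits}
\lim_{m \to \infty} q = p, \qquad
\lim_{m \to \infty} \frac{c(\MB)}{m} = H(V_S,V_T).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}
\smallskip

The two limits in (\ref{eqLimits}) are the two assertions of \cite[Theorem~3]{Boulle15}, where the mode of convergence is not specified.
The proof uses optimality only through $c(\MB) \leq c(\MM)$.
It therefore also covers the output of any heuristic that does at least as well as $\MM$, such as greedy merging started from $\MM$.

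Mutual information plays no part in this proof, but the statements of \cite{Boulle15} that involve it can be recovered afterwards.
Let $V_S^M$ and $V_T^M$ be the clusters of $M$ that contain $V_S$ and $V_T$, and let $I(X;Y)=H(X)+H(Y)-H(X,Y)$.

\smallskip
\begin{corollary}
\label{corMI}
Almost surely, for every fixed pair of partitions, the associated model $M$ satisfies
\begin{equation*}
\lim_{m \to \infty} \frac{c(M)-c(\MB)}{m} = I(V_S;V_T) - I(V_S^M;V_T^M).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}
\smallskip

For $M=M_\emptyset$ the limit is $I(V_S;V_T)$, which is \cite[Theorem~4]{Boulle15}.
For a pair of partitions that is optimal for infinitely many $m$, the limit must be $0$.
There are finitely many pairs, so almost surely, for all large $m$, the best model retains the whole mutual information $I(V_S;V_T)$.

\subsection{Convergence Rate of the MODL Approach}

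The speed of convergence is studied by simulation in \cite{Boulle15}.
Since (\ref{eqChain}) holds at every sample size, it also yields an explicit bound.

\smallskip
\begin{corollary}
\label{corRate}
For every $p$, every $m \geq 1$ and every rule for breaking ties between best models,
\begin{equation*}
\mathbb{E}\, d(q,p) \leq \sqrt{R_m/m} + \sqrt{N/m}.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}
\smallskip

For fixed sets of vertices, the expected error is thus $\mathcal{O}(\sqrt{(\log m)/m})$, uniformly in $p$.

\section{Conclusion}
\label{secConclusion}

We have shown that the consistency of MODL coclustering follows from one counting bound and one comparison with the maximal model.
The argument needs no asymptotic expansion and no knowledge of which partitions are selected.
It gives the limit of the criterion and the limit of the density estimate together.

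Our bounds are informative when the edges outnumber the pairs of vertices.
For sparser graphs, a natural next step is to take a coarser model as the reference, in the spirit of \cite{BarronEtAl91}.

\appendix[Proof of Theorems]

We first prove Lemma~\ref{lemCode} and Theorem~\ref{thmMain}, which together form the whole proof of the main result.
The corollaries follow.

\medskip
\noindent
{\bf Lemma~\ref{lemCode}}
{\it If $k \geq 1$ and $a_1,\ldots,a_k$ are nonnegative integers with sum $n$, then, with $K=\binom{n+k-1}{k-1}$,
\begin{equation*}
0 \leq \ell(a) + \sum_{r=1}^k a_r \log \frac{a_r}{n} \leq \log K.
\end{equation*}}

\begin{IEEEproof}
All three expressions vanish if $n=0$.
Otherwise, the multinomial distribution with $n$ trials and probabilities $a_r/n$ assigns to each of the $K$ count vectors $b$ with sum $n$ the probability
\begin{equation*}
P(b) = \frac{n!}{n^n} \prod_{r=1}^k \frac{a_r^{b_r}}{b_r!}.
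\end{equation*}
The factor $a_r^t/t! = \frac{a_r}{1} \cdot \frac{a_r}{2} \cdots \frac{a_r}{t}$ is largest at $t=a_r$.
Hence $a$ is a likeliest outcome, and $1/K \leq P(a) \leq 1$.
The middle expression of the lemma is $\log \big( K P(a) \big)$.
\end{IEEEproof}

\medskip
\noindent
{\bf Theorem~\ref{thmMain}}
{\it Every graph sample satisfies
\begin{equation*}
H(f) + d(f,q)^2 \leq \frac{c(\MB)}{m} \leq H(f) + \frac{R_m}{m}.
\end{equation*}
Almost surely, $q \to p$ and $c(\MB)/m \to H(V_S,V_T)$.}

\smallskip
\begin{IEEEproof}
\emph{Lower bound.}
For any model $M$, drop the nonnegative line (\ref{eqC1}) and apply the left inequality of Lemma~\ref{lemCode} to the other three lines:
\begin{equation}
\label{eqLower}
\begin{split}
c(M) \geq {} & - \sum_{\kappa,\lambda} m^{ST}_{\kappa\lambda} \log \frac{m^{ST}_{\kappa\lambda}}{m}
 - \sum_\kappa \sum_{i \in \kappa} m_{i.} \log \frac{m_{i.}}{m^S_{\kappa.}} \\
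& - \sum_\lambda \sum_{j \in \lambda} m_{.j} \log \frac{m_{.j}}{m^T_{.\lambda}}.
\end{split}
\end{equation}
The right side is $-\sum_{i,j} m_{ij} \log q^M_{ij}$, with one sum for each factor of (\ref{eqEstimate}).
Take $M=\MB$, divide by $m$ and use $-\log x \geq 2 - 2\sqrt{x}$:
\begin{equation*}
\begin{split}
\frac{c(\MB)}{m} - H(f) & \geq - \sum_{f_{ij}>0} f_{ij} \log \frac{q_{ij}}{f_{ij}} \\
& \geq 2 - 2 \sum_{i,j} \sqrt{f_{ij}\, q_{ij}} = d(f,q)^2.
\end{split}
\end{equation*}

\emph{Upper bound.}
For $\MM$, lines (\ref{eqC3}) and (\ref{eqC4}) vanish and line (\ref{eqC2}) is $\ell\big((m_{ij})_{i,j}\big)$.
The right inequality of Lemma~\ref{lemCode} gives
\begin{equation*}
c(\MB) \leq c(\MM) \leq m H(f) + R_m.
\end{equation*}

\emph{Limits.}
The binomial coefficient in (\ref{eqR}) is a polynomial in $m$, so $R_m/m \to 0$.
The two bounds then force $d(f,q) \to 0$ and $c(\MB)/m - H(f) \to 0$.
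By the strong law of large numbers, $f \to p$ almost surely.
On that event $q \to p$, and $c(\MB)/m \to H(p)$ because $H$ is continuous.
\end{IEEEproof}

\medskip
\noindent
{\bf Corollary~\ref{corMI}}
{\it Almost surely, for every fixed pair of partitions, $(c(M)-c(\MB))/m \to I(V_S;V_T) - I(V_S^M;V_T^M)$.}

\smallskip
\begin{IEEEproof}
Line (\ref{eqC1}) is constant, so by the right inequality of Lemma~\ref{lemCode} the two sides of (\ref{eqLower}) differ by $\mathcal{O}(\log m)$.
When $f \to p$, the three terms on the right of (\ref{eqLower}), divided by $m$, tend to $H(V_S^M,V_T^M)$, $H(V_S)-H(V_S^M)$ and $H(V_T)-H(V_T^M)$.
Thus
\begin{equation*}
c(M)/m \to H(V_S) + H(V_T) - I(V_S^M;V_T^M).
\end{equation*}
Subtracting the second limit in (\ref{eqLimits}) gives the result.
\end{IEEEproof}

\medskip
\noindent
{\bf Corollary~\ref{corRate}}
{\it For every $p$ and every $m \geq 1$, $\mathbb{E}\, d(q,p) \leq \sqrt{R_m/m} + \sqrt{N/m}$.}

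\smallskip
\begin{IEEEproof}
By (\ref{eqChain}), $d(f,q) \leq \sqrt{R_m/m}$.
If $p_{ij}=0$, then $f_{ij}=0$ almost surely.
If $p_{ij}>0$, then
\begin{equation*}
\mathbb{E} \big( \sqrt{f_{ij}} - \sqrt{p_{ij}} \big)^2
\leq \frac{\mathbb{E} (f_{ij}-p_{ij})^2}{p_{ij}} = \frac{1-p_{ij}}{m}.
\end{equation*}
Hence $(\mathbb{E}\, d(f,p))^2 \leq \mathbb{E}\big[ d(f,p)^2 \big] \leq N/m$, and the triangle inequality for $d$ completes the proof.
\end{IEEEproof}

\begin{thebibliography}{12}

\bibitem{Boulle15}
M.~Boull\'e, ``Universal approximation of edge density in large graphs,'' arXiv:1508.01340, 2015.

\bibitem{Boulle11}
M.~Boull\'e, ``Data grid models for preparation and modeling in supervised learning,'' in \emph{Hands-On Pattern Recognition: Challenges in Machine Learning}, vol.~1. Microtome Publishing, 2011, pp. 99--130.

\bibitem{GuigouresEtAl16}
R.~Guigour\`es, M.~Boull\'e, and F.~Rossi, ``Discovering patterns in time-varying graphs: a triclustering approach,'' arXiv:1608.07929, 2016.

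\bibitem{BoucharebEtAl22}
A.~Bouchareb, M.~Boull\'e, F.~Cl\'erot, and F.~Rossi, ``Co-clustering based exploratory analysis of mixed-type data tables,'' arXiv:2212.11728, 2022.

\bibitem{DhillonEtAl03}
I.~S. Dhillon, S.~Mallela, and D.~S. Modha, ``Information-theoretic co-clustering,'' in \emph{Proc. ACM SIGKDD}, 2003, pp. 89--98.

\bibitem{KarrerEtAl11}
B.~Karrer and M.~E.~J. Newman, ``Stochastic blockmodels and community structure in networks,'' \emph{Physical Review E}, vol.~83, 016107, 2011.

\bibitem{Peixoto17}
T.~P. Peixoto, ``Bayesian stochastic blockmodeling,'' arXiv:1705.10225, 2017.

\bibitem{CerqueiraEtAl23}
A.~Cerqueira, S.~Gallo, F.~Leonardi, and C.~Vera, ``Consistent model selection for the degree corrected stochastic blockmodel,'' arXiv:2302.03734, 2023.

\bibitem{BoulleEtAl16}
M.~Boull\'e, F.~Cl\'erot, and C.~Hue, ``Revisiting enumerative two-part crude MDL for Bernoulli and multinomial distributions (extended version),'' arXiv:1608.05522, 2016.

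\bibitem{CsiszarEtAl11}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{CoverEtAl06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{BarronEtAl91}
A.~R. Barron and T.~M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Transactions on Information Theory}, vol.~37, no.~4, pp. 1034--1054, 1991.

\end{thebibliography}

\end{document}
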